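# Selecting the covariates of a diffusion coefficient without a parametric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the covariates that drive the volatility of a diffusion process observed $n$ times on a fixed interval. The log-volatility may be an unknown smooth function of $S$ out of $p$ diffusion covariates, plus a latent factor. We show that a Dantzig-type linear program finds these covariates with a sample size polynomial in $S$ and $\log p$, without a compatibility condition. For independent and identically distributed covariates we determine the exact threshold for selection. It is an explicit random functional of the volatility of volatility, and it is the same whether or not the function is known.

## 1 Introduction

This paper determines when the covariates that drive a diffusion coefficient can be identified among very many candidates. The observed process is
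$$X_t=\int_0^t e^{V_s}(b_s\,ds+dW_s),\tag{1}$$
where $W$ is a Brownian motion, $b$ is a nuisance drift and $V$ is the unobserved log-volatility. The data are the values of $X$ and of a $p$-dimensional covariate process $Z$ at the times $l/n$, $l=0,\dots,n$.

Fujimori and Nishiyama (2016) took $V_t=\theta^TZ_t$ with a fixed number $S$ of non-zero coefficients. They proved consistency of a Dantzig selector for $\log p=O(n^\zeta)$, $\zeta<1$, assuming that the compatibility factor of the covariate paths stays away from zero. We drop both the parametric form and that assumption, and we let $S$ grow. Our model is
$$dZ_t=\mu_t\,dt+dM_t,\qquad dV_t=a_t\,dt+\theta_t^TdM_t+dN_t,\tag{2}$$
where $M$ and $N$ are orthogonal continuous martingales and $d\langle N\rangle_t=v_t^2dt$. The process $\theta^j$ vanishes unless $j$ belongs to a non-random set $T_0$ of size $S$, which we want to find. The leading example is $V_t=f(Z_t)+N_t$ with $f$ unknown, for which $\theta_t=\nabla f(Z_t)$.

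We prove two results. The first says that selection suffers no curse of dimensionality. If $f$ has bounded partial derivatives of orders one to three, a linear program finds almost all covariates of non-negligible influence once $n\gg S^3+S\log^2p$. The covariates may be correlated with each other and with $W$.

The second and main result gives the exact threshold. For independent covariates with diffusion coefficients $\sigma^j_t$, and for $A\subset T_0$, put
$$\rho_t(A)=\Big(v_t^2+\sum_{j\in A}(\theta^j_t\sigma^j_t)^2\Big)^{1/2},\qquad I_n(A)=\sqrt{\frac n2}\int_0^1\{\rho_t(A)-v_t\}\,dt.\tag{3}$$
For fixed $S$, and up to factors $1\pm\epsilon$, the set $T_0$ can be recovered without knowing $f$ on the paths where
$$I_n(A)>|A|\log p\quad\text{for every non-empty }A\subset T_0 .$$
On the other paths it cannot be recovered even when $f$ is known, if the covariates are identically distributed and there is no drift in $X$ and no leverage. A version holds for growing $S$.

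Parametric volatility models of fixed dimension were treated by Genon-Catalot and Jacod (1993) and Uchida and Yoshida (2013). High-dimensional regression of an *observed* semimartingale on others is studied by Kim and Shin (2022), who localize the Dantzig selector of Candès and Tao (2007) in time, by Kolokolov and Yu (2026), and by Zhu (2026). Mei and Shi (2024) treat linear regression on random walks, where the restricted eigenvalue degenerates as $p$ grows. Zambom and Wang (2026) select covariates in a semiparametric ARCH model in discrete time. None of these works gives a selection threshold for a latent volatility.

In ordinary nonparametric regression, over a Sobolev-type class different from ours, Comminges and Dalalyan (2012) showed that selection requires $n$ to be exponential in $S$. That a random walk makes relevant variables easier to find than independent samples do is known for Boolean functions; see Bshouty *et al.* (2005) and Cornacchia *et al.* (2026). Thresholds given by a minimum over subsets appear, for independent observations from a known model, in Jin *et al.* (2011) and Scarlett and Cevher (2017).

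Several of our tools are borrowed. Differences of local realized variances are used as in Wang and Mykland (2014) and Vetter (2015). The moving-average quasi-likelihood is of the kind used for noisy diffusions by Gloter and Jacod (2001). Dantzig selectors for general norms appear in Chatterjee *et al.* (2014). Our lower bound uses an auxiliary output density, as in Polyanskiy *et al.* (2010).

Section 2 gives the assumptions and the procedures, Section 3 states the results, and Section 4 proves them.

We write $\|\cdot\|_q$ for the $l_q$ norm of a vector and $\|\cdot\|_{L^q}$ for the norm of a random variable. Everything except the constants $C$ and $\tau$ below may depend on $n$. The notation $x\lesssim y$ means $x\le C'y$ for large $n$, with $C'$ depending only on $C$ and $\tau$. A variable $\Xi$ has sub-Gaussian scale $x$ if $E\exp(\Xi^2/x^2)\le2$.

## 2 Preliminaries

The processes in (1) and (2) are defined for $t\in[0,2]$ on a filtered probability space. The times after $1$ are only a convenience in the lower bound. The coefficients are progressively measurable, $v\ge0$, and $W$ is an $(\mathcal F_t)$-Brownian motion. We write $d\langle M\rangle_t=c_t\,dt$ and $d\langle M,W\rangle_t=\varpi_t\,dt$.

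**Assumption 2.1.** There are a constant $C$ and sequences $0<\lambda\le C$ and $L\ge1$ such that the following hold for all $s,t,j$.

(i) $\|\theta_t\|_\infty\le\lambda$, $|a_t|\le C\lambda S$ and $v_t\le C\lambda\sqrt S$.

(ii) $\|\mu_t\|_\infty\le C$, $E|b_t|^{12}\le C$, and $u^Tc_tu\le C\|u\|_2^2$ whenever $u$ has at most $S$ non-zero components.

(iii) $E|\theta^j_t-\theta^j_s|^2\le\lambda^2L^2|t-s|$ and $E\|\varpi_t-\varpi_s\|_\infty^2\le L^2|t-s|$.

For example, let $V=f(Z)+N$, where the partial derivatives of $f$ of orders one to three are bounded by $\lambda$. Suppose that the $T_0\times T_0$ block of $c_t$ has bounded absolute row sums. By Itô's formula, $V$ and $\theta^j$ have drifts $O(\lambda S)$, and $d\langle\theta^j\rangle_t/dt=O(\lambda^2S)$. Since $|\theta^j|\le\lambda$, the conditions on $a$ and $\theta$ hold with $L^2=O(S)$. They hold with $L=O(1)$ if each $\partial_jf$ involves a bounded number of variables.

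Put
$$\Lambda=\lambda\sqrt{n/S},\qquad H=\log(ep/S).$$
Here $\Lambda$ is the order of the information available per relevant covariate, and $H$ is the information needed to name it. **We assume throughout that $L^2=o(\Lambda)$.**

Fix $\tau\in(0,1]$ and let $k=\lceil\tau\Lambda/\lambda^2\rceil$, $h=k/n$ and $K=\lceil L\sqrt\Lambda\rceil$. Then
$$k\to\infty,\quad h\sim\frac{\tau}{S\Lambda},\quad \lambda^2Sh\sim\frac{\tau^2}k,\quad L^2=o(K),\quad K=o(\Lambda).\tag{4}$$
The *cells* are the intervals $J_i=((i-1)h,ih]$. Starting from time $0$, we group them into $K$ *blocks* of $m+1=\lfloor1/(Kh)\rfloor$ consecutive cells. Let $s_\nu$ be the left endpoint of block $\nu$. Let $\mathcal I_\nu$ be the set of the $m$ indices $i$ for which $J_i$ and $J_{i+1}$ both lie in block $\nu$. The union $\mathcal I$ of these sets has $D=Km\sim1/h$ elements.

With $\Delta_lX=X_{l/n}-X_{(l-1)/n}$, define
$$Y_i=\frac12\log\Big(\frac1h\sum_{l/n\in J_i}(\Delta_lX)^2\Big),\qquad \bar Z_i=\frac1k\sum_{l/n\in J_i}Z_{(l-1)/n},\qquad x_i=\bar Z_{i+1}-\bar Z_i.$$
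Let $d_i$ be $Y_{i+1}-Y_i$ clipped to $[-1,1]$, with $d_i=0$ if the difference is undefined.

We identify an array $\phi=(\phi_\nu)_{\nu\le K}$ of vectors in $\mathbb R^p$ with the function equal to $\phi_\nu$ on block $\nu$ and to $0$ after the last block. Define
$$\psi_\nu(\phi)=\sum_{i\in\mathcal I_\nu}x_i(d_i-x_i^T\phi_\nu),\qquad \|\psi\|_{(S)}=\max_{|T|=S}\sum_{j\in T}\sum_\nu|\psi_\nu^j|,$$
$$\mathcal U_S=\Big\{u:\ \max_{j,\nu}|u^j_\nu|\le1,\ \sum_j\max_\nu|u^j_\nu|\le S\Big\}.$$
Note that $\|\psi\|_{(S)}=\max_{u\in\mathcal U_S}\sum_\nu u_\nu^T\psi_\nu$.

For $r\in[0,1]$, let $\Sigma(r)$ be the $m\times m$ tridiagonal matrix with diagonal entries $2+2r^2/3$ and neighbouring entries $-1+r^2/6$. For $z\in\mathbb R^{\mathcal I}$ with block subvectors $z_\nu$, and for $r\in[0,1]^K$, put
$$F(z,r)=\frac12\sum_{\nu=1}^K\{\log\det\Sigma(r_\nu)+z_\nu^T\Sigma(r_\nu)^{-1}z_\nu\}.$$
Let $y=\sqrt{2k}\,(d_i)_{i\in\mathcal I}$. Let $\mathcal V_T$ be the space of vectors $(x_i^T\phi_\nu)_{\nu\le K,\,i\in\mathcal I_\nu}$ with every $\phi_\nu$ supported on $T$. Set
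$$Q(T)=\min\{F(y-z,r):\ z\in\mathcal V_T,\ r\in[\tau^2,1]^K\}.$$

**Definition 2.2.** We consider three procedures.

(A) *Dantzig selector.* $\hat\theta$ minimizes $\|\psi(\phi)\|_{(S)}$ over $\phi\in\lambda\mathcal U_S$. This is a linear program of polynomial size, with the usual objective and constraint interchanged.

(B) *Screening.* The covariates are ranked by $\hat\iota_j=\sum_\nu|\psi^j_\nu(0)|$. Computing these scores takes $O(np)$ operations.

(C) *Quasi-likelihood selector.* $\hat T$ minimizes $Q(T)$ over $|T|=S$. Its forward version $\hat T_{\rm fw}$ starts from the empty set and adds, $S$ times, the index that makes $Q$ smallest.

The exact threshold requires independent covariates.

**Assumption 2.3.** There is an $(\mathcal F_t)$-Brownian motion $(W,B^0,\dots,B^p)$ with $dN_t=v_t\,dB^0_t$ and $dM^j_t=\sigma^j_t\,dB^j_t$. The pairs $(W,B^0)$ and $\mathbf Z^j=(Z^j,B^j)$, $1\le j\le p$, are independent. Moreover, $E|\sigma^j_t-\sigma^j_s|^2\le L^2|t-s|$ for $j\in T_0$, and $E|v_t-v_s|^2\le\lambda^2SL^2|t-s|$.

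No lower bound on $\sigma^j$ is imposed. Bounded smooth transforms of independent diffusions, the covariates suggested by Fujimori and Nishiyama, are therefore allowed. The last assumption is used only for the lower bound.

**Assumption 2.4.** The $\mathbf Z^j$ are identically distributed, $b=0$, $V_0$ is non-random, and $W$ is independent of $(V,\mathbf Z^1,\dots,\mathbf Z^p)$.

A *blind selector* $\tilde T$ is obtained by relabelling the covariates with a hidden uniform random permutation, applying a measurable rule that returns $S$ labels, and translating the labels back. The rule may depend on the whole law of the model, and in particular on $f$.

## 3 Consistency and the exact threshold

The first theorem covers correlated covariates and leverage.

**Theorem 3.1.** Suppose that Assumption 2.1 holds.

(i) If all eigenvalues of $c_t$ are at least $1/C$ and $H=o(\Lambda)$, then
$$E\int_0^1\|\hat\theta_t-\theta_t\|_2^2\,dt\lesssim\lambda^2S\Big(\frac{L^2+H}{\Lambda}\Big)^{1/4}.$$

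(ii) Suppose that $c_t$ is diagonal, $S+\log p=o(\Lambda)$, and $E\|\theta_t-\theta_s\|_\infty^2\le\lambda^2L^2|t-s|$. Put $\iota_j=\int_0^1c^{jj}_t|\theta^j_t|\,dt$. Then, uniformly in $j\le p$,
$$\tfrac12\iota_j-o_p(\lambda)\le\hat\iota_j\le\iota_j+o_p(\lambda).$$

To interpret (i), suppose that $\min_{j\in T_0}\lambda^{-1}\int_0^1|\theta_t^j|dt$ is bounded away from zero in probability, and keep the $S$ indices with the largest $\int_0^1(\hat\theta^j_t)^2dt$. Pairing each missed index with a wrongly kept one shows that only $O_p(S\{(L^2+H)/\Lambda\}^{1/4})$ indices are missed. In the example of Section 2 with $\lambda=1$, this is $o_p(S)$ when $n\gg S^3+SH^2$. A larger polynomial sample size gives exact recovery.

In the same example, (ii) applies with $L^2=O(S\log(eS))$. So for uncorrelated covariates with $\min_{j\in T_0}\iota_j$ bounded away from zero, screening recovers $T_0$ exactly when $n\gg S^3\log^2(eS)+S\log^2p$.

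For the main theorem, recall (3) and define
$$\mathcal R_n(\delta)=\min_{A\subset T_0,\ |A|\ge\delta S}\frac{I_n(A)}{|A|H}.$$

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.3 hold and that $\Lambda=O(H)$. Fix $\epsilon,\delta\in(0,1)$.

(i) For every sufficiently small $\tau$,
$$\lim_{n\to\infty}P\big(|T_0\setminus\hat T|\ge\delta S,\ \mathcal R_n(\delta)\ge1+\epsilon\big)=0.$$

(ii) If Assumption 2.4 also holds, then every blind selector satisfies
$$\lim_{n\to\infty}P\big(|T_0\setminus\tilde T|\le\epsilon\delta S/2,\ \mathcal R_n(\delta)\le1-\epsilon\big)=0.$$

(iii) If $S$ is bounded, then for every sufficiently small $\tau$,
$$\lim_{n\to\infty}P\big(\hat T_{\rm fw}\ne T_0,\ \mathcal R_n(1/S)\ge2+\epsilon\big)=0.$$

For bounded $S$ and $\delta\le1/S$, parts (i) and (ii) concern exact recovery. Part (iii) says that a search with $O(p)$ fits loses at most a factor $2$ in $\log p$, whatever the interactions in $f$. Since $\mathcal R_n(\delta)\le I_n(T_0)/(SH)=O(\Lambda/H)$, part (ii) also shows that $H=O(\Lambda)$ is necessary for almost full recovery. This matches the condition $H=o(\Lambda)$ in Theorem 3.1(i).

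The threshold is random, so the optimal success probability need not tend to $0$ or $1$.

**Corollary 3.3.** Suppose that Assumptions 2.1, 2.3 and 2.4 hold, and put
$$\mathcal C=\min_{\emptyset\ne A\subset T_0}\frac1{\sqrt2\,|A|}\int_0^1\{\rho_t(A)-v_t\}\,dt.$$
Suppose that $S,\lambda,L$ and the law of $\mathcal C$ do not depend on $n$. If $\log p/\sqrt n\to\alpha\in(0,\infty]$ and $P(\mathcal C=\alpha)=0$, then
$$\sup_{\tilde T\ {\rm blind}}P(\tilde T=T_0)\longrightarrow P(\mathcal C>\alpha).$$

For instance, with Brownian covariates and $V=\sin(Z^1+\dots+Z^S)$,
$$\mathcal C=\frac1{\sqrt{2S}}\int_0^1|\cos(Z^1_t+\dots+Z^S_t)|\,dt.$$
The corollary also applies to $V=\theta^TZ$. With covariates as in Assumptions 2.3 and 2.4, no method can therefore identify the support when $\log p=n^\zeta$ and $\zeta>1/2$, although the growth condition of Fujimori and Nishiyama permits every $\zeta<1$.

The results have three limitations. The procedures use $S$ and the bounds $\lambda$ and $L$. For growing $S$, the exact constant concerns recovery up to a fraction of errors. We do not claim that the condition $L^2=o(\Lambda)$ or the exponent $1/4$ in Theorem 3.1 is optimal.

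## 4 Proofs

### 4.1 A stochastic inequality for the estimating function

We have $x_i=\int g_i\,dZ$, where
$$g_i=\frac1k\sum_{l/n\in J_i}1_{((l-1)/n,\,(l-1)/n+h]}.$$
This function is supported on $J_i\cup J_{i+1}$ and lies within $1/k$ of $(1-|t/h-i|)_+$. On $J_{i+1}$ we have $g_i+g_{i+1}=1$. Hence $w=\sum_{i\in\mathcal I}g_i^2$ satisfies $w\le1$, and $w\ge1/2$ on every cell of a block except the first and the last.

Put $dU=\theta^TdM+dN$, $\eta_l=\sqrt n\,\Delta_lW$ and $\xi_i=(2k)^{-1/2}\sum_{l/n\in J_i}(\eta_l^2-1)$. By Assumption 2.1 and the exponential martingale inequality,
$$\text{the oscillation of }V\text{ on an interval of length }t\le2h\text{ has sub-Gaussian scale }O(\lambda\sqrt{St}).\tag{5}$$
For large $n$, the constant here depends only on $C$.

**Lemma 4.1.** For $i\in\mathcal I$,
$$d_i=\int g_i\,dU+\frac{\xi_{i+1}-\xi_i}{\sqrt{2k}}+R_i,\qquad \|R_i\|_{L^2}\lesssim\lambda/\Lambda.$$

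**Proof.** By (4), each of $1/k$, $n^{-1/2}$, $\lambda Sh$ and $\lambda\sqrt{S/n}$ is $\lesssim\lambda/\Lambda$. Let $s=(i-1)h$ and $\delta_l=V_{(l-1)/n}-V_s$. Then $\sqrt n\,e^{-V_s}\Delta_lX=e^{\delta_l}(\eta_l+e_l)$, where
$$e_l=\sqrt n\int_{(l-1)/n}^{l/n}\{(e^{V_t-V_{(l-1)/n}}-1)\,dW_t+e^{V_t-V_{(l-1)/n}}b_t\,dt\}.$$
By (5) and the Burkholder and Hölder inequalities, $\|e_l\|_{L^{10}}\lesssim\lambda\sqrt{S/n}+n^{-1/2}\lesssim\lambda/\Lambda$.

For $i'\in\{i,i+1\}$ put $\zeta_{i'}=e^{2(Y_{i'}-V_s)}-1$. Summing over $l/n\in J_{i'}$,
$$\zeta_{i'}=\sqrt{\frac2k}\,\xi_{i'}+\frac2k\sum\delta_l+\frac1k\sum\big\{(e^{2\delta_l}-1-2\delta_l)+(e^{2\delta_l}-1)(\eta_l^2-1)+e^{2\delta_l}(2\eta_le_l+e_l^2)\big\}.$$
The three terms in braces contribute $O(1/k)$, $O(1/k)$ and $O(\lambda/\Lambda)$ in $L^4$. The first bound follows from (5), the second from Burkholder's inequality, and the third from Hölder's inequality. In particular, $\|\zeta_{i'}\|_{L^4}\lesssim k^{-1/2}$.

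Next,
$$|d_i-(\zeta_{i+1}-\zeta_i)/2|\lesssim\zeta_i^2+\zeta_{i+1}^2.$$
This follows from Taylor's formula if both $|\zeta_{i'}|\le1/2$, and from $|d_i|\le1$ otherwise. Finally, the two averages of $\delta_l$ differ by $\int g_i\,dV=\int g_i\,dU+O(\lambda Sh)$. ∎

Define $\Psi_\nu(\phi)=\int_{\text{block }\nu}w(t)c_t(\theta_t-\phi_\nu)\,dt$.

**Lemma 4.2.** If $H\le\Lambda$, then
$$E\sup_{\phi\in\lambda\mathcal U_S}\|\psi(\phi)-\Psi(\phi)\|_{(S)}\lesssim\lambda S\sqrt{(K+H)/\Lambda}.$$
If $\log p\le\Lambda$, then
$$E\|\psi(0)-\Psi(0)\|_{(1)}\lesssim\lambda\sqrt{(K+S+\log p)/\Lambda}.$$

**Proof.** Let $S'=S$ in the first case and $S'=1$ in the second. The set $\mathcal U_{S'}$ is the convex hull of the arrays that have entries $\pm1$ for $S'$ indices $j$ and vanish elsewhere. It therefore suffices to bound the maximum of $\sum_\nu u_\nu^T\{\psi_\nu(\phi)-\Psi_\nu(\phi)\}$ over such $u$, with $\phi/\lambda$ such an array in the first case and $\phi=0$ in the second. There are at most $e^{H'}$ pairs $(u,\phi)$, where $H'=2S(K+H)$ or $H'=K+\log(ep)$ respectively. In both cases $H'h\lesssim1$. We prove the bound $\lambda\sqrt{S'(H'+S)/\Lambda}$.

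Let $\xi_i'=\xi_i1\{|\xi_i|\le\sqrt k\}$. By Bernstein's inequality, $\xi'_i$ has sub-Gaussian scale $O(1)$. Also $\|\xi_i-\xi_i'\|_{L^2}\lesssim k^{-1/2}$. For $i\in\mathcal I_\nu$ put
$$\alpha_i=\int g_iu_\nu^TdM,\qquad \omega_i=\int g_i(dU-\phi_\nu^TdM)+\frac{\xi'_{i+1}-\xi'_i}{\sqrt{2k}},\qquad \Pi_i=\int g_i^2u_\nu^Tc_t(\theta_t-\phi_\nu)\,dt.$$
Then $\sum_i\Pi_i=\sum_\nu u_\nu^T\Psi_\nu(\phi)$ and $|\Pi_i|\lesssim\lambda h\sqrt{SS'}$. Write $E_i=E[\,\cdot\mid\mathcal F_{(i-1)h}]$. Conditionally, $\alpha_i$ and $\omega_i$ have sub-Gaussian scales $O(\sqrt{S'h})$ and $O(\lambda\sqrt{Sh})$.

Suppose that, for each pair $(u,\phi)$, the variable $\Xi_i$ is $\mathcal F_{(i+1)h}$-measurable with $E_ie^{|\Xi_i|/x}\le2$. Bernstein's maximal inequality for martingales, applied separately to odd and even $i$, gives
$$E\max\Big|\sum_i(\Xi_i-E_i\Xi_i)\Big|\lesssim x\big(\sqrt{H'/h}+H'\big).$$
Taking $\Xi_i=\alpha_i^2$, $\omega_i^2$ and $\alpha_i\omega_i-\Pi_i$ in turn, we get $E\max\sum\alpha_i^2\lesssim S'$, $E\max\sum\omega_i^2\lesssim\lambda^2S$, and
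$$E\max\Big|\sum_i\{\alpha_i\omega_i-\Pi_i-E_i(\alpha_i\omega_i-\Pi_i)\}\Big|\lesssim\lambda\sqrt{S'H'/\Lambda}.$$

Since $\langle M,N\rangle=0$,
$$E_i(\alpha_i\omega_i-\Pi_i)=E_i[\alpha_i(\xi'_{i+1}-\xi'_i)]/\sqrt{2k}.$$
Replacing $\xi'$ by $\xi$ changes the sum over $i$ by $O(\sqrt{S'/h}/k)\lesssim\lambda\sqrt{SS'/\Lambda}$. For $l/n\in J_i\cup J_{i+1}$ and $t'=(l-1)/n$, Itô's formula gives $\eta_l^2-1=2n\int_{t'}^{l/n}(W_t-W_{t'})dW_t$. Hence
$$E_i[\alpha_i(\eta_l^2-1)]=2nE_i\int_{t'}^{l/n}g_i(t)(W_t-W_{t'})\,u_\nu^T(\varpi_t-\varpi_{t'})\,dt,$$
because the term with $\varpi_{t'}$ has conditional mean zero. The maximum over $u$ of the absolute value has expectation $\lesssim S'L/n$. These terms contribute $S'L/(nh)\lesssim\lambda S'L/\Lambda$ in total, which is within the required bound.

Finally, $|u_\nu^Tx_i-\alpha_i|\lesssim S'h$. By Lemma 4.1, $\max|d_i-x_i^T\phi_\nu-\omega_i|$ has $L^2$ norm $\lesssim\lambda/\Lambda$. By the Cauchy–Schwarz inequality, replacing $\sum\alpha_i\omega_i$ by $\sum_\nu u_\nu^T\psi_\nu(\phi)$ costs $O(\lambda\sqrt{SS'/\Lambda})$ in expected maximum. ∎

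### 4.2 Bounds for the quasi-likelihood

In this subsection and the next, Assumptions 2.1 and 2.3 hold. Define the $\mathbb R^{S+1}$-valued process
$$\beta^*_t=\sqrt{2kh}\,\big(v_t,(\theta^j_t\sigma^j_t)_{j\in T_0}\big),$$
indexed by $\{0\}\cup T_0$. By (4), $\|\beta^*_t\|_2\le C_1\tau$ for large $n$, where $C_1\ge1$ depends only on $C$. Also $E\|\beta^*_t-\beta^*_s\|_2^2\lesssim L^2|t-s|$. We assume that $\tau\le1/C_1$.

Let $\epsilon_n=K/\Lambda$. Take an $\epsilon_n$-net, with at most $(3/\epsilon_n)^{S+1}$ points, inside the ball of radius $C_1\tau$. Let $\mathcal B$ be its $K$-th power, so that $\log|\mathcal B|=o(D)$. Let $\hat\beta_\nu$ be a net point nearest to $\beta^*_{s_\nu}$. Then $\hat\beta\in\mathcal B$, and $\hat\beta_\nu$ is $\mathcal F_{s_\nu}$-measurable. A union bound over $\mathcal B$ will let us treat the random coefficients as if they were fixed.

Let $\tilde\xi_i$ be the standard normal quantile transform of $\xi_i$. The central limit theorem and $E\xi_i^2=1$ imply that $E(\xi_i-\tilde\xi_i)^2\to0$. For $\beta\in\mathcal B$, $A\subset T_0$ and $i\in\mathcal I_\nu$, put
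$$\gamma_i(\beta,A)=\tilde\xi_{i+1}-\tilde\xi_i+\sum_{j\in\{0\}\cup A}\frac{\beta^j_\nu}{\sqrt h}\int(1-|t/h-i|)_+\,dB^j_t,$$
$$\bar\gamma(\beta,A)=\gamma(\beta,T_0)-\gamma(\beta,A),\qquad r_\nu(\beta,A)=\Big(\sum_{j\in\{0\}\cup A}(\beta^j_\nu)^2\Big)^{1/2}.$$
For fixed $\beta$, the vector $\gamma(\beta,A)$ is Gaussian with density
$$z\mapsto(2\pi)^{-D/2}e^{-F(z,r(\beta,A))}.$$
It is independent of $(\mathbf Z^j)_{j\notin A}$, whereas $\bar\gamma(\beta,A)$ is a function of $(\mathbf Z^j)_{j\in T_0\setminus A}$.

**Lemma 4.3.** We have $\|y-\gamma(\hat\beta,T_0)\|_2^2=o_p(D)$. For each non-random $T\subset T_0$, some $z\in\mathcal V_T$ satisfies $\|z-\bar\gamma(\hat\beta,T_0\setminus T)\|_2^2=o_p(D)$.

**Proof.** Note that $\sqrt{2k}\int g_i\,dU=h^{-1/2}\sum_j\int g_i\beta_t^{*j}dB^j_t$. Lemma 4.1 and the Itô isometry give
$$E\{y_i-\gamma_i(\hat\beta,T_0)\}^2\lesssim\Lambda^{-1}+E(\xi_1-\tilde\xi_1)^2+k^{-2}+L^2/K+\epsilon_n^2\to0.$$
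For the second claim take $z_i=\sqrt{2k}\sum_{j\in T}\theta^j_{s_\nu}x_i^j$. Its drift part is $O(\sqrt k\,\lambda Sh)=O(\Lambda^{-1/2})$. Its martingale part is handled by the same isometry. ∎

Since $\Sigma(r)=(1-r^2/6)\Sigma(0)+r^2I$, the matrix $\Sigma(r)$ increases with $r$ and has its eigenvalues in $[r^2,5]$. Also $\det\Sigma(r)\ge\det\Sigma(0)=m+1$. Hence $F(z,r)\ge\|z\|_2^2/10$. Moreover, if $\|z\|_2,\|z'\|_2\lesssim\sqrt D$ and $r,r'\in[\tau^2,1]^K$, then
$$|F(z,r)-F(z',r')|\lesssim\sqrt D\,\|z-z'\|_2+D\|r-r'\|_\infty.\tag{6}$$

From now on, $C_0$ denotes a constant depending only on $C$, whose value may change. The symbol $\mathrm{err}$ denotes a term bounded in absolute value by $C_0\tau S\Lambda+o_p(S\Lambda)$, uniformly in the sets being considered. Note that $\tau^2D\sim\tau S\Lambda$. Put
$$\mathcal L(A)=\frac D2+\sqrt{\frac n2}\int_0^1\rho_t(A)\,dt,$$
so that $I_n(A)=\mathcal L(A)-\mathcal L(\emptyset)$.

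**Lemma 4.4.** Uniformly in $A\subset T_0$,
$$F(\gamma(\hat\beta,A),r(\hat\beta,A))=\mathcal L(A)+\mathrm{err},\qquad F(\gamma(\hat\beta,A),r(\hat\beta,A)\vee\tau^2)\le\mathcal L(A)+\mathrm{err}.$$
Moreover, $\max_A\|\gamma(\hat\beta,A)\|_2^2\le10D$ with probability tending to one.

**Proof.** For fixed $(\beta,A)$, the quadratic form in $2F(\gamma(\beta,A),r(\beta,A))$ has the $\chi^2_D$ law. There are $e^{o(D)}$ pairs, so all these forms equal $D+o_p(D)$ uniformly. This gives the last claim. Replacing $r$ by $r\vee\tau^2$ can only decrease the forms.

Define $x\ge0$ by $2\sinh(x/2)=r(1-r^2/6)^{-1/2}$, so that $x=r+O(r^3)$. The recursion for tridiagonal determinants gives
$$\det\Sigma(r)=(1-r^2/6)^m\sum_{l=0}^me^{(m-2l)x}.$$
Therefore, with absolute constants,
$$\log\det\Sigma(r)=mr+O(mr^2+\log(m+1)).\tag{7}$$
Since $r_\nu\le C_1\tau$ and $m\to\infty$, the determinant part of $F$ equals $\frac m2\sum_\nu r_\nu(\hat\beta,A)+\mathrm{err}$ in both assertions.

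For $t$ in block $\nu$ and every $A$,
$$|r_\nu(\hat\beta,A)-\sqrt{2kh}\,\rho_t(A)|\le\epsilon_n+\|\beta^*_t-\beta^*_{s_\nu}\|_2.$$
Hence, uniformly in $A$,
$$\frac m2\sum_\nu r_\nu(\hat\beta,A)=\frac{\sqrt{2kh}}{2h}\int_0^1\rho_t(A)\,dt+o_p(D).$$
It remains to note that $\sqrt{2kh}/(2h)=\sqrt{n/2}$. ∎

The next lemma says that each irrelevant covariate can improve the criterion by at most $H$.

**Lemma 4.5.** For each non-random $T\subset T_0$, we have $Q(T)\le\mathcal L(T_0\setminus T)+\mathrm{err}$. Uniformly over all $T$ with $|T|\le S$,
$$Q(T)\ge\mathcal L(T_0\setminus T)-|T\setminus T_0|H+\mathrm{err}.$$

**Proof.** Write $A=T_0\setminus T$. For the upper bound, take $z$ from Lemma 4.3 and $r=r(\hat\beta,A)\vee\tau^2$, and apply (6) and Lemma 4.4.

For the lower bound, fix $T$ and $\beta\in\mathcal B$. The set
$$\{z\in\mathcal V_T-\bar\gamma(\beta,A):\ \|z\|_2\le10\sqrt D\}$$
is empty or is a ball in an affine space of dimension at most $KS$. Choose an $\epsilon_n\sqrt D$-net $\mathcal N_{T,\beta}$ of it, with at most $(30/\epsilon_n)^{KS}=e^{o(D)}$ points, as a measurable function of $(\mathbf Z^j)_{j\in T}$. Let $\mathcal G$ be a grid of mesh $\epsilon_n$ in $[\tau^2,1]^K$, so that $|\mathcal G|=e^{o(D)}$. Define
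$$\Theta=\sum_{|T|\le S}e^{-|T\setminus T_0|H}\sum_{\beta\in\mathcal B}\ \sum_{z\in\mathcal N_{T,\beta}}\ \sum_{r\in\mathcal G}\exp\{F(\gamma(\beta,A),r(\beta,A))-F(\gamma(\beta,A)-z,r)\}.$$
Given $(\mathbf Z^j)_{j\in T}$, each innermost term is a probability density divided by the true density of $\gamma(\beta,A)$, evaluated at that vector. It therefore has conditional mean one. Also
$$\sum_Te^{-|T\setminus T_0|H}\le2^S(1+e^{-H})^p\le(2e)^S.$$
Thus $E\Theta\le e^{o(D)}$, and $\log\Theta\le o_p(D)$.

Since $\mathcal L(A)\le2D$ for large $n$, we need only consider sets with $Q(T)\le2D$. For such a set, a minimizer $(z^*,r^*)$ satisfies $\|y-z^*\|_2^2\le20D$. By Lemmas 4.3 and 4.4, with probability tending to one, $\|z^*-\bar\gamma(\hat\beta,A)\|_2\le10\sqrt D$ for all these $T$.

Approximate $z^*-\bar\gamma(\hat\beta,A)$ by $z\in\mathcal N_{T,\hat\beta}$, and $r^*$ by $r\in\mathcal G$. By (6) and Lemma 4.3,
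$$Q(T)=F(\gamma(\hat\beta,A)-z,r)+o_p(D)\ge F(\gamma(\hat\beta,A),r(\hat\beta,A))-|T\setminus T_0|H-\log\Theta+o_p(D).$$
Lemma 4.4 completes the proof. ∎

### 4.3 A bound for arbitrary selectors

A mean-square approximation does not by itself give a lower bound, since its remainder could carry information. We therefore work with the exact likelihood.

**Lemma 4.6.** If Assumption 2.4 also holds, then every blind selector satisfies
$$\max_{A\subset T_0}\{|A\cap\tilde T|H-I_n(A)\}=o_p(S\Lambda).$$

**Proof.** We may assume that $p\ge2S$, since otherwise $H\le2$ and the claim is trivial. Increase $m$ by one, so that the blocks cover $[0,1]$ and end before time $2$. The proofs of Lemmas 4.1, 4.3 and 4.4 are unaffected. Let $\mathbf X$ be the vector of increments of $X$ in the $D+K$ cells, and let $\mathbf Z=(\mathbf Z^j)_{j\le p}$.

Put $Y_0=V_0$. We describe $\mathbf X$ by three sets of coordinates:

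- the unclipped differences $y^*=\sqrt{2k}\,(Y_{i+1}-Y_i)_{i\in\mathcal I}$;
- the vector $y^\circ$ of the $K$ remaining differences, scaled in the same way;
- the direction of the increment vector in each cell.

Densities are taken with respect to $(2\pi)^{-(D+K)/2}$ times Lebesgue measure for $(y^*,y^\circ)$, times the uniform laws on the spheres. The passage from the levels $\sqrt{2k}\,Y_i$ to $(y^*,y^\circ)$ has Jacobian one.

Let $\varphi(\cdot\mid V)$ be the density of $\mathbf X$ given $(V,\mathbf Z)$. It depends only on $V$. Let $\bar\varphi=E[\varphi(\cdot\mid V)\mid\mathbf Z]$ be the density given $\mathbf Z$.

*Step 1: the likelihood given $V$.* We have $\sqrt n\,\Delta_lX=\sqrt{\varsigma_l}\,\eta'_l$, where $\varsigma_l=n\int_{(l-1)/n}^{l/n}e^{2V_t}dt$ and the $\eta_l'$ are independent standard normal variables, independent of $V$.

In a given cell, put $\chi=k^{-1}\sum\eta_l'^2$ and $\omega_l=\eta_l'^2/(k\chi)$. Let $\tilde\varsigma_l$ be $\varsigma_l$ divided by the geometric mean of the $\varsigma_l$ over the cell. In polar coordinates, the cell contributes to $\varphi(\mathbf X\mid V)$ the factor
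$$\frac{2\sqrt{\pi/k}\,(k/2)^{k/2}}{\Gamma(k/2)}\Big(\chi\sum\omega_l\tilde\varsigma_l\Big)^{k/2}e^{-k\chi/2}.$$
By Stirling's inequality, the constant in front is at most $e^{k/2}$. So minus the logarithm of this factor is at least
$$\frac k2(\chi-1-\log\chi)-\frac k2\sum\omega_l(\tilde\varsigma_l-1).\tag{8}$$

The first terms in (8) are independent across cells. They have mean at least $1/2$, because $\log x-\Gamma'(x)/\Gamma(x)\ge1/(2x)$. They have bounded variance, because $\chi-1-\log\chi\le(\chi-1)^2/\chi$.

The subtracted terms are independent given $V$, and $(\omega_l)$ has the Dirichlet law with parameters $1/2$. Each subtracted term thus has conditional mean $\frac12\sum(\tilde\varsigma_l-1-\log\tilde\varsigma_l)\ge0$ and conditional variance at most $\frac12\sum(\tilde\varsigma_l-1)^2$. Both are at most $2k\,\mathrm{osc}^2e^{4\,\mathrm{osc}}$, where $\mathrm{osc}$ is the oscillation of $V$ on the cell. By (4) and (5), this bound has expectation at most $C_0\tau^2$. Summing over the cells,
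$$-\log\varphi(\mathbf X\mid V)\ge D/2-\Upsilon(V)+o_p(D),\qquad \Upsilon\ge0,\quad E\Upsilon(V)\le C_0\tau S\Lambda.\tag{9}$$

Next put $z(V)=\sqrt{2k}\,(\int g_i\,dV)_{i\in\mathcal I}$. By Lemma 4.1, $y-z(V)$ is within $o_p(\sqrt D)$ of $(\tilde\xi_{i+1}-\tilde\xi_i)_{i\in\mathcal I}$, whose blocks are independent with covariance $\Sigma(0)$. Writing $\tau^2$ also for the constant vector, (6) and (7) give
$$F(y-z(V),\tau^2)\le D/2+\mathrm{err}.\tag{10}$$

*Step 2: the likelihood given all covariates.* Under a measure $P^0$, adjoin a process $V'$ drawn from the law of $V$ given $\mathbf Z$, conditionally independently of all original variables. Define
$$dP^1=\frac{\varphi(\mathbf X\mid V')}{\bar\varphi(\mathbf X)}\,dP^0.$$
Under $P^1$ the original variables keep their law, and $(\mathbf X,V')$ has the law of $(\mathbf X,V)$. Hence (9) and (10) hold under $P^1$ with $V'$ in place of $V$.

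Let
$$\Theta'=\sum_{\beta\in\mathcal B}\exp\{F(\gamma(\beta,\emptyset),r(\beta,\emptyset))-F(\gamma(\beta,\emptyset)+\bar\gamma(\beta,\emptyset)-z(V'),\tau^2)\}.$$
Under $P^0$, the vector $\gamma(\beta,\emptyset)$ is independent of $(\mathbf Z,V')$, so each summand has mean one. Therefore $\Theta'\bar\varphi(\mathbf X)/\varphi(\mathbf X\mid V')$ has $P^1$-mean at most $|\mathcal B|=e^{o(D)}$.

On the other hand, keep only the summand $\beta=\hat\beta$. Lemmas 4.3 and 4.4, with (6) and (10), give $\log\Theta'\ge\mathcal L(\emptyset)-D/2+\mathrm{err}$ under $P^1$. By Markov's inequality and (9), under $P^1$,
$$-\log\bar\varphi(\mathbf X)\ge\mathcal L(\emptyset)-\Upsilon(V')+\mathrm{err}.\tag{11}$$

*Step 3: a density that ignores the covariates in $A$.* Define
$$q_A(\mathbf X)=\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}\exp\Big\{-F\big(y^*-\bar\gamma(\beta,A),\,r(\beta,A)\vee\tau^2\big)-\tfrac12\|y^\circ\|_2^2\Big\}.$$
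This is a probability density in $\mathbf X$, and it depends on $\mathbf Z$ only through $(\mathbf Z^j)_{j\in T_0\setminus A}$.

In each cell, $|Y_i-V_{(i-1)h}|\le\mathrm{osc}+\frac12|\log\chi|$. Thus $\|Y_{i+1}-Y_i\|_{L^4}\lesssim k^{-1/2}$ for all $i\ge0$. Clipping changes a number by at most its square, so $E\|y^*-y\|_2^2\lesssim D/k$. Also $E\|y^\circ\|_2^2\lesssim K=o(D)$.

Keeping the summand $\beta=\hat\beta$ and using (6) and Lemmas 4.3 and 4.4, we get, uniformly in $A$,
$$-\log q_A(\mathbf X)\le\mathcal L(A)+\mathrm{err}.\tag{12}$$

*Step 4: counting.* Let $P_A$ be the law under which $\mathbf Z$ has its true distribution and $\mathbf X$ has conditional density $q_A$. Under $P_A$, the law of $\tilde T$ is invariant under permutations of the labels outside $T_0\setminus A$. There are at least $p/2$ such labels. So any given subset of $A$ of size $l$ lies in $\tilde T$ with probability at most $(2S/p)^l=(2e)^le^{-lH}$.

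Summing over the subsets of $A$ gives $E_{P_A}e^{|A\cap\tilde T|H}\le(4e)^S$. Changing measure and summing over $A$,
$$E\sum_{A\subset T_0}e^{|A\cap\tilde T|H}\frac{q_A(\mathbf X)}{\bar\varphi(\mathbf X)}\le(8e)^S.$$
By Markov's inequality, (11) and (12), under $P^1$,
$$0\le\max_A\{|A\cap\tilde T|H-I_n(A)\}\le\Upsilon(V')+\mathrm{err}.$$
By (9), for small $\tau$ the maximum exceeds $\sqrt\tau\,S\Lambda$ with limiting probability at most $C_0\sqrt\tau$. Its law does not depend on $\tau$, so we may let $\tau\to0$. ∎

### 4.4 Proofs of the main results

**Proof of Theorem 3.1.** Let $\bar\theta_\nu=\theta_{s_\nu}$, so that $\bar\theta\in\lambda\mathcal U_S$. Assumption 2.1 gives
$$E\int_0^1\|\theta_t-\bar\theta_t\|_2^2\,dt\lesssim\lambda^2S(L^2/K+Kh),\qquad E\|\Psi(\bar\theta)\|_{(S)}\lesssim\lambda SL/\sqrt K.$$

(i) Let $\Delta$ be the supremum in the first part of Lemma 4.2. By the definition of $\hat\theta$,
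$$\|\Psi(\hat\theta)\|_{(S)}\le\|\Psi(\bar\theta)\|_{(S)}+2\Delta.$$
The array $(\bar\theta-\hat\theta)/(2\lambda)$ belongs to $\mathcal U_S$. For large $n$, the average of $w$ over each block is at least $1/4$. The lower bound on $c_t$ therefore yields
$$\int_0^1\|\hat\theta_t-\bar\theta_t\|_2^2\,dt\lesssim\sum_\nu(\bar\theta_\nu-\hat\theta_\nu)^T\{\Psi_\nu(\hat\theta)-\Psi_\nu(\bar\theta)\}\le4\lambda\{\|\Psi(\bar\theta)\|_{(S)}+\Delta\}.$$
By Lemma 4.2, the risk is $\lesssim\lambda^2S\{L/\sqrt K+\sqrt{(K+H)/\Lambda}\}$. Inserting $K=\lceil L\sqrt\Lambda\rceil$ proves (i).

(ii) By Lemma 4.2, $\hat\iota_j=\sum_\nu|\Psi^j_\nu(0)|+o_p(\lambda)$ uniformly in $j$. Since $c_t$ is diagonal and $\bar\theta$ is constant on blocks,
$$\Big|\sum_\nu|\Psi^j_\nu(0)|-\int_0^1w\,c_t^{jj}|\theta^j_t|\,dt\Big|\le2C\int_0^1w\,\|\theta_t-\bar\theta_t\|_\infty\,dt=o_p(\lambda).$$
Finally, $w\le1$ everywhere, and $w\ge1/2$ outside a set of length at most $3Kh\to0$. ∎

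**Proof of Theorem 3.2.** (i) Put $A=T_0\setminus\hat T$, so that $|\hat T\setminus T_0|=|A|$. Since $Q(\hat T)\le Q(T_0)$, Lemma 4.5 gives
$$I_n(A)-|A|H\le C_0\tau S\Lambda+o_p(S\Lambda).$$
On the event in (i), the left side is at least $\epsilon\delta SH$. Since $\Lambda=O(H)$, the probability of that event tends to zero when $\tau$ is small.

(ii) On $\{\mathcal R_n(\delta)\le1-\epsilon\}$, some $A$ with $|A|\ge\delta S$ satisfies $I_n(A)\le(1-\epsilon)|A|H$. Lemma 4.6 gives $|A\cap\tilde T|\le(1-\epsilon)|A|+o_p(S)$. Hence $|T_0\setminus\tilde T|\ge\epsilon\delta S-o_p(S)$ on this event.

(iii) Since $S$ is bounded, both bounds of Lemma 4.5 hold simultaneously for all sets concerned. Suppose that the current set $T$ is a proper subset of $T_0$, and let $A=T_0\setminus T$. For $j\in A$ and $j'\notin T_0$,
$$Q(T\cup\{j\})\le\mathcal L(A\setminus\{j\})+\mathrm{err},\qquad Q(T\cup\{j'\})\ge\mathcal L(A)-H+\mathrm{err}.$$
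Whenever $\rho_t(A)>0$,
$$\sum_{j\in A}\{\rho_t(A)-\rho_t(A\setminus\{j\})\}\ge\frac{\rho_t(A)^2-v_t^2}{2\rho_t(A)}\ge\frac{\rho_t(A)-v_t}2.$$
So on $\{\mathcal R_n(1/S)\ge2+\epsilon\}$, some $j\in A$ satisfies
$$\mathcal L(A)-\mathcal L(A\setminus\{j\})\ge\frac{I_n(A)}{2|A|}\ge(1+\epsilon/2)H.$$
For small $\tau$, outside one event whose probability tends to zero, this $j$ beats every $j'\notin T_0$. Every step therefore adds an element of $T_0$. ∎

**Proof of Corollary 3.3.** Here $\Lambda=O(H)$, and $\mathcal R_n(\delta)=\sqrt n\,\mathcal C/H$ for $\delta\le1/S$. If $\alpha=\infty$, this tends to zero in probability, and Theorem 3.2(ii) gives the claim.

Let $\alpha<\infty$. By Theorem 3.2(ii), applied to a sequence of nearly optimal selectors, the upper limit of the supremum is at most $P(\mathcal C\ge(1-\epsilon)\alpha)$. Computing $\hat T$ after the random relabelling gives a blind selector that still minimizes $Q$. By Theorem 3.2(i), the lower limit is therefore at least $P(\mathcal C>(1+\epsilon)\alpha)$. Let $\epsilon\to0$. ∎
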